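# Verification with Few Distinct Comparisons in Graphical Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the task of verifying the best of $K$ arms when only noisy reward differences along the edges of a graph can be observed. The verifier of Karnin (2016) queries a spanning tree, the smallest edge set that can suffice. We ask how many queries are lost by using so few distinct comparisons. We show that a verifier limited to $K-1+k$ distinct edges loses a factor of $\Theta\big(\log\frac{2K}{k+1}\big)$ in the worst case, for every $0\le k<K$. In particular, a well-chosen spanning tree loses $O(\log K)$, whereas the shortest path tree can lose $\Theta(K^{2/3})$. Spectral sparsification, the best tool previously available, gives factors that are at least linear in $K/k$. Our main tool is a sparsification theorem for the effective resistances to a single root.

## 1 Introduction

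In the graphical bandit game [7] the arms are the vertices of a known graph. In each round the player picks an edge and observes a noisy version of the difference between the rewards at its ends. Karnin [13] finds the best arm in two stages. An exploration stage proposes a candidate, and a verification stage confirms it with failure probability $\delta$. For small $\delta$ the second stage dominates the cost.

The verifier of [13] has a property that its analysis does not discuss: it uses only $K-1$ distinct edges, those of a shortest path tree. This matters when each distinct comparison has to be set up before it can be repeated. Examples are an interleaving experiment for two rankers, or a simulation comparing two molecules [17]. A verifier that minimizes the number of queries may instead spread them over a graph with many cycles. This raises the question of how many queries the cycles save.

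We answer it up to a constant factor, for every number of extra edges. The right spanning tree is always within $O(\log K)$ of the unrestricted optimum (§4). With $k$ extra edges the factor drops to $O\big(\log\frac{2K}{k+1}\big)$ (§5). Neither bound can be improved, even on planar graphs (§6). For example, $(1+\epsilon)K$ distinct comparisons cost a factor of $O(\log(2/\epsilon))$. Table 1 compares these bounds with earlier ones.

**Related Works:** Graphical bandits are a special case of transductive linear bandits. Their high confidence complexity is given by an optimal design problem [16, 8, 6], with no limit on the support of the design. The support can be reduced to $O(K)$ edges at a constant loss [1, 5]. Below that, the best guarantees we are aware of come from ultrasparsifiers, which lose $\tilde O(K/k)$ [14] or $O((K/k)^2)$ [11]. We show in Section 6 that any method preserving all pairwise resistances, as these do, must lose $\Omega(K/k)$.

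For networks of pairwise differences, Xu [17] proves that a shortest path tree is E-optimal, and limits the number of edges heuristically for other criteria. Gupta et al. [10] study low-energy spanning trees with fixed resistances, whereas here the resistances are chosen along with the tree. Techniques taken from other work are credited where they are used.

## 2 Formulation of the Problem

Let $G=(\mathcal K,E)$ be a connected graph on $K\ge2$ arms. We write $d$ for its distance in edges, $B(v,r)$ for a closed ball, and $D$ for the diameter. A query to the edge $uv$ returns $\mu(u)-\mu(v)$ plus independent, centered, 1-subgaussian noise. Our lower bounds are for standard Gaussian noise and $\mu\in\mathbb R^{\mathcal K}$. The best arm $x^*$ is unique, and $\Delta_x=\mu(x^*)-\mu(x)$.

A *design* is a vector $w\in\mathbb R_{\ge0}^E$, and its *cost* is $|w|=\sum_e w_e$. Viewing $w$ as conductances, the effective resistance $R_w(x)$ between $x$ and $x^*$ is defined by $R_w(x^*)=0$ and
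$$\frac1{R_w(x)}=\min\{\mathcal E_w(f): f(x)-f(x^*)=1\},\qquad \mathcal E_w(f)=\sum_{uv\in E}w_{uv}(f(u)-f(v))^2 .$$
If each edge $e$ is queried $w_e$ times, the least squares estimate of $\Delta_x$ is unbiased and subgaussian with variance proxy $R_w(x)$.

The *resistance of a walk* $P$ is $\sum_{e\in P}1/w_e$. We use three standard facts [15, Chapter 2].

- Increasing $w$ does not increase $R_w$.
- For a walk $P$ from $x$ to $y$, $R_w(x)$ is at most the resistance of $P$ plus $R_w(y)$.
- (Nash-Williams) If disjoint edge sets $C_i$ each separate $x$ from $x^*$, then $R_w(x)\ge\sum_i 1/w(C_i)$.

A design is *feasible* if $R_w(x)\le\Delta_x^2$ for all $x$. It is *$k$-sparse* if its support has at most $K-1+k$ edges. Define
$$H=\min\{|w|: w\text{ feasible}\},\qquad H_k=\min\{|w|: w\text{ feasible and $k$-sparse}\}.$$
The quantity $H$ is the graphical form of $\rho^*(Y^*)$ in [13]. A feasible $0$-sparse design is supported on a spanning tree. Throughout, $0\le k<K$ and all hidden constants are absolute.

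## 3 The Price of Sparse Verification

As in the linear bandit verifier of [13], the advice consists of a candidate $\hat x$ and positive gap estimates $\hat\Delta_x$. It is *accurate* if $\hat x=x^*$ and $\Delta_x/2\le\hat\Delta_x\le2\Delta_x$ for all $x\ne x^*$. We measure the query complexity under accurate advice.

**Definition 1.** *A $\delta$-verifier has the following guarantees. (1) For any advice, if some arm is better than $\hat x$, it outputs 'success' w.p. at most $\delta$. (2) If the advice is accurate, it outputs 'success' w.p. at least $1-\delta$. The verifier is $k$-sparse if in every run it queries at most $K-1+k$ distinct edges. It may choose these edges adaptively and at random.*

**Algorithm 1** Sparse Verification

> **Input:** advice $\hat x,\hat\Delta$ and parameters $\delta,k$.
> 1. Find a cheapest $k$-sparse design $w$ that is feasible for the root $\hat x$ and the gaps $\hat\Delta$.
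> 2. Query each edge $\lceil 32w_e\ln(K/\delta)\rceil$ times and compute a least squares estimate $\hat\mu$.
> 3. Output 'success' if $\hat\mu(\hat x)-\hat\mu(x)\ge\hat\Delta_x/4$ for all $x\ne\hat x$, and 'fail' otherwise.

The next theorem shows that $H_k$ is the complexity of sparse verification. Its proof uses standard arguments and is given in Appendix A.

**Theorem 2.** *Algorithm 1 is a $k$-sparse $\delta$-verifier that makes at most $128H_k\ln(K/\delta)+2K$ queries given accurate advice. Conversely, on every instance, the number of queries $\tau$ made by any family of $k$-sparse $\delta$-verifiers given accurate advice satisfies*
$$\liminf_{\delta\to0}\ \mathbb E[\tau]/\ln(1/\delta)\ge2H_k .$$
*For verifiers with no sparsity constraint, the lower bound holds with $H$ in place of $H_k$.*

The price of sparsity is therefore the ratio $H_k/H$. Our main result bounds it.

**Theorem 3.** *For every graph, root $x^*$, and design $w$ whose support connects all arms, there is a $k$-sparse design $w'$ with*
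$$R_{w'}(x)\le R_w(x)\ \text{ for all }x,\qquad |w'|=O\Big(\log\frac{2K}{k+1}\Big)\,|w| .$$

Combining Theorems 2 and 3 with the lower bound of Theorem 12 gives the following.

**Corollary 4.** *The largest value of $H_k/H$ over instances with $K$ arms is $\Theta\big(\log\frac{2K}{k+1}\big)$. Given accurate advice, Algorithm 1 makes*
$$O\Big(H\log\frac{2K}{k+1}\,\log\frac K\delta+K\Big)$$
*queries. On some instances no $k$-sparse verifier improves on this by more than a constant factor as $\delta\to0$.*

Theorem 3 can also be read as a statement about random walks. The commute time between $x$ and $x^*$ is $2|w|R_w(x)$ [3]. Hence every weighted graph has a reweighted subgraph with at most $K-1+k$ edges in which all commute times to a given root grow by a factor of $O\big(\log\frac{2K}{k+1}\big)$.

| Distinct edges | Existing method | Its worst-case factor | Our factor (tight) |
|---|---|---|---|
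| $K-1$ | shortest path tree [13] | $\Theta(K^{2/3})$, by Theorem 5 | $\Theta(\log K)$ |
| $K-1+k$, $k\ge1$ | ultrasparsifier [14] | $\tilde O(K/k)$ | $\Theta(\log(2K/k))$ |
| $(1+\epsilon)K$ | ultrasparsifier [11] | $O(\epsilon^{-2})$ | $\Theta(\log(2/\epsilon))$ |

Table 1: The factor lost relative to unrestricted verification. Here $\tilde O$ hides polylogarithmic factors in $K$, and $1/K\le\epsilon\le1/2$.

## 4 Verification on a Spanning Tree

We begin with the existing solution. Let $T$ be a shortest path tree from $x^*$. For $e\in T$, let $h_e$ be the maximum of $d(x,x^*)/\Delta_x^2$ over the arms $x$ whose tree path to $x^*$ uses $e$. The vector $h$ is a feasible design, and $|h|$ is the coefficient of $\log(1/\delta)$ in [13, Theorem 31]. We prove the following in Appendix B.

**Theorem 5.** *On every instance, $|h|\le3K^{2/3}H$. For infinitely many $K$ there is an instance on which every feasible design supported on a shortest path tree costs $\Omega(K^{2/3})H$.*

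Shortest paths may lead many nearby arms to the root along separate routes. Our construction merges nearby routes, one distance scale at a time. Hierarchical merging is familiar from single-sink network design [9]. Here it is guided by the mass that the given design $w$ places around each arm. Define
$$\nu(A)=\sum_{v\in A}\sum_{e\ni v}w_e,\qquad m_j(v)=\nu\big(B(v,5^j/2)\big),\qquad \nu_j(v)=\nu\big(B(v,5^j/4)\big).$$

**Algorithm 2** Rounding a Design to a Tree

> **Input:** a design $w$ and a root $x^*$.
> 1. For each level $j\ge0$, scan the arms in nonincreasing order of $m_j$. Put $v$ in $N_j$ if its ball $B(v,5^j/2)$ is disjoint from the balls of the arms already in $N_j$. Thus $N_0=\mathcal K$.
> 2. If $d(v,x^*)\le5^j$, set $c_j(v)=x^*$. Otherwise let $c_j(v)$ be the first member of $N_j$ whose ball meets that of $v$.
> 3. For $0\le j\le\log_5D$ and $u\in N_j\setminus\{x^*\}$, let $P_{j,u}$ be a shortest path from $u$ to $c_{j+1}(u)$. Add a *load* of $m_j(u)/5^{j+1}$ to each of its edges.
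> 4. Let $\bar w$ be the total load. Output $625\bar w$, restricted to a shortest path tree from $x^*$ for the edge lengths $1/\bar w_e$.

**Theorem 6.** *Given a design $w$ whose support connects all arms, Algorithm 2 runs in polynomial time and outputs a design $w'$ on a spanning tree with $R_{w'}\le R_w$ and $|w'|\le1250(1+\log_5D)|w|$.*

The proof rests on two lemmas, which we use again in Section 5.

**Lemma 7.** *For $x\ne x^*$,*
$$\sum_{j\ge0:\ 5^j/4<d(x,x^*)}\frac{25^j}{\nu_j(x)}\le25R_w(x).$$

*Proof.* For $0\le i<d(x,x^*)$, let $C_i$ be the set of edges joining distance $i$ from $x$ to distance $i+1$. Assign $i=0$ to $j=0$. For $j\ge1$, assign to $j$ the $5^{j-1}$ integers in $(5^{j-1}/4,\,5^j/4]$. The cuts assigned to $j$ have total weight at most $\nu_j(x)$. By Cauchy–Schwarz they contribute at least $25^{j-1}/\nu_j(x)$ to the Nash-Williams sum. ∎

Say that $u$ *serves $x$ at level $j$* if
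$$d(x,u)<5^{j+1}/4,\qquad m_j(u)\ge\nu_j(x),\qquad 5^j/4<d(x,x^*).$$
Every $x\ne x^*$ serves itself at level $0$.

**Lemma 8.** *Suppose $u$ serves $x$ at level $j$. Then $P_{j,u}$, with its load, has resistance at most $25^{j+1}/\nu_j(x)$. Its endpoint $c_{j+1}(u)$ either is $x^*$ or serves $x$ at level $j+1$.*

*Proof.* The path has at most $5^{j+1}$ edges, each with load at least $\nu_j(x)/5^{j+1}$. This gives the first claim.

Suppose $c=c_{j+1}(u)\ne x^*$. Then $d(x,c)<5^{j+1}/4+5^{j+1}=5^{j+2}/4$. The arm $c$ is scanned no later than $u$, and $B(u,5^{j+1}/2)\supseteq B(x,5^{j+1}/4)$. Hence $m_{j+1}(c)\ge m_{j+1}(u)\ge\nu_{j+1}(x)$. Finally, $d(u,x^*)>5^{j+1}$ implies $d(x,x^*)>5^{j+1}/4$. ∎

*Proof of Theorem 6.* The *chain* of $x$ is the walk that follows $P_{0,x}$, then $P_{1,c_1(x)}$, and so on. It reaches $x^*$ using levels $j\le\log_5D$ only. By Lemmas 7 and 8 its resistance is at most $625R_w(x)$. The tree path chosen in step 4 has no larger resistance, so $R_{w'}\le R_w$.

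The load on $P_{j,u}$ costs at most $m_j(u)$. The balls of one level are disjoint, so each level costs at most $\nu(\mathcal K)=2|w|$. ∎

## 5 Verification with Extra Edges

Algorithm 2 pays $O(|w|)$ for each scale. To prove Theorem 3 we stop it at a scale $M$ that is polynomial in $K/k$, when $O(K/M)$ arms remain. We then connect these arms by a *backbone* that has cycles and handles all larger scales at once. The difficulty is that the backbone and the chains could together form $\Omega(K)$ independent cycles, even if each alone has few.

We use the following extension of [1].

**Lemma 9** ([5, Theorem 3]). *Let $B_i$ be finitely many positive semidefinite $n\times n$ matrices with sum $B$. There are $y_i\ge0$, of which $O(n)$ are nonzero, with $B\preceq\sum_iy_iB_i\preceq2B$.*

Apply the lemma to the block matrices $w_e(L_e\oplus1)$, where $L_e$ is the Laplacian of the edge $e$. This gives a design with $O(K)$ edges, at most twice the cost, and no larger resistances. We replace $w$ by this design and $G$ by its support, so from now on $|E|=O(K)$.

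Fix an integer $h\ge2$ and set
$$q=5^h,\qquad t=8q,\qquad M=q^{40}.$$
We assume $M\le K$.

For a set $U$ of *terminals*, let $\rho(z)=d(z,U)$. We need three notions.

- $U$ is *dense* if, for every $z\notin U$, at most $M$ edges have an end in $B(z,\rho(z)-1)$.
- A *ray* is a single edge, or a shortest path of length $\rho(z)$ starting at some $z\notin U$.
- A *link* is a walk between terminals made of one, two or three rays, each traversed in either direction.

The first lemma says that, as seen from the terminals, the network can be replaced by a few links. The loss is logarithmic in $M$ rather than in $K$.

**Lemma 10.** *Every nonempty set of $O(K/M)$ arms is contained in a dense set $U$ of size $O(K\log M/M)$. For this $U$ there are $O(|U|)$ links, with ends $u_i,v_i$ and lengths $\ell_i$, and numbers $a_i\ge0$, such that $\sum_ia_i\ell_i^2=O(\log M)|w|$ and, for all $g:U\to\mathbb R$,*
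$$\sum_ia_i\big(g(u_i)-g(v_i)\big)^2\ \ge\ Q(g):=\min\{\mathcal E_w(f):f|_U=g\}.$$

The second lemma reroutes the links so that, apart from a few edges, they run along well separated shortest paths. We write $V(F)$ for the set of ends of an edge set $F$.

**Lemma 11.** *Given a dense set and $p$ links, there are edge sets $F,X$ and a set $S\subseteq V(F)$ such that:*

*(a) The ends of each link are joined in $F\cup X$ by a path at most twice as long as the link.*

*(b) $|X|+|F|-|S|=O(pM/q)$.*

*(c) For every $z\in S$ we have $d(z,x^*)>2t$, and $V(F)\cap B(z,t)$ is the vertex set of a shortest path of $G$ whose edges lie in $F$.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 3.* We construct a design with cost $O(\log q)|w|$, resistances $O(R_w)$, and $K+O(K\log q/q)$ edges. We choose $q$ at the end.

**Step 1: chains.** Let $J=40h$, so that $5^J=M$. Build the paths and loads of Algorithm 2 for levels $0,\dots,J$, with one change. For $u\in N_J$, redefine $c_{J+1}(u)$ as an arm minimizing $R_w$ over $B(u,5^{J+1}/4)$. The chain of $x$ now ends at an arm $y$ with $R_w(y)\le R_w(x)$, and its resistance is still at most $625R_w(x)$. These loads cost $O(\log q)|w|$.

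For $j\le J$, a ball of radius $5^j/2$ contains at least $5^j/2$ arms. Hence $|N_j|\le2K/5^j$.

**Step 2: backbone.** Apply Lemma 10 to $\{x^*\}\cup c_{J+1}(N_J)$, and apply Lemma 11 to the resulting links. Then
$$|X|+|F|-|S|=O(K\log q/q).$$
If link $i$ is rerouted along a path of length $\ell_i'\le2\ell_i$, add load $a_i\ell_i'$ to each edge of that path. This costs $O(\log q)|w|$. By Cauchy–Schwarz, these loads give every function $f$ energy at least $\sum_ia_i(f(u_i)-f(v_i))^2\ge Q(f|_U)$. So every terminal $y$ has resistance at most $R_w(y)$ within $F\cup X$.

**Step 3: beacons.** Choose a maximal subset of $S$ with pairwise distances greater than $q$, and call its members *beacons*. There are at most $2K/q$ of them. The beacons within distance $4q$ of a given arm are within distance $t$ of one another. By (c) they lie on one shortest path, so there are at most $8$.

For a beacon $b$, let $\sigma_b$ be the path in $F$ with vertex set $V(F)\cap B(b,q)$. For each edge of $\sigma_b$, choose an end $v$ and add the load
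$$\sum_{j=0}^{h+1}m_j(v)/5^j .$$
Since $\sigma_b$ is a shortest path, a ball of radius $5^j/2$ touches at most $3\cdot5^j$ of its edges. The added load therefore costs at most $3(h+2)\,\nu(B(b,4q))$.

Also give $b$ a path $P_{h+1,b}$ and its load, as if $b$ were in $N_{h+1}$. This costs at most $\nu(B(b,4q))$. Summing over the beacons, this step costs $O(\log q)|w|$.

**Step 4: exits.** We will mark a few arms as *exits*. A walk is *legal* if, whenever it leaves an arm of $S$ that is not an exit, it uses an edge of $F$.

We make each path $P_{j,u}$ with $j\ge h-1$ legal as follows. Traverse the path. On reaching some $z\in S$, consider the window formed by $z$ and the next $t$ vertices, or fewer if the path ends. Let $z'$ be the last vertex of the window in $V(F)$. By (c), the portion from $z$ to $z'$ can be replaced by a path in $F$ that is no longer. Make this replacement, move the load with it, and mark $z'$ as an exit. The rest of the window avoids $S$. Resume the traversal after the window.

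The bounds on cost and resistance are unaffected. The number of exits is at most
$$\sum_{j=h-1}^{J}\frac{2K}{5^j}\Big(\frac{5^{j+1}}t+1\Big)+\frac{2K}q\Big(\frac{25q}t+1\Big)=O(K\log q/q).$$

**Step 5: legal walks.** We claim that every $x\ne x^*$ has a legal walk of resistance at most $700R_w(x)$ to a terminal $y$ with $R_w(y)\le R_w(x)$.

The part of the chain of $x$ in levels $0,\dots,h-2$ has length less than $q/4$. If this part avoids $S$, the whole chain is legal and we are done.

Otherwise, follow the chain to its first vertex $z\in S$. Pick a beacon $b$ with $d(z,b)\le q$, and walk from $z$ to $b$ along $\sigma_b$. This stretch is legal and stays at distance less than $5q/4=5^{h+1}/4$ from $x$. By (c), $d(x,x^*)>2t-q/4>5^{h+1}/4$.

Consider an edge of the stretch with chosen end $v$, and let $j\le h+1$ be the least level with $d(x,v)\le5^j/4$. Then $m_j(v)\ge\nu_j(x)$, so the edge has resistance at most $5^j/\nu_j(x)$. At most $3\cdot5^j$ edges share the same $j$. By Lemma 7, the stretch has resistance at most $75R_w(x)$.

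The same distance bounds show that $b$ serves $x$ at level $h+1$. Continue along $P_{h+1,b}$ and then along the paths of the following levels. Each level is used at most once, so these paths and the initial part contribute at most $625R_w(x)$. This proves the claim.

**Step 6: pruning.** Let $\bar w$ be the sum of all loads. Let $\Psi(v)$ be the minimum, over legal walks from $v$ to a terminal $y$, of the resistance of the walk plus $R_w(y)$. Step 5 gives $\Psi\le701R_w$.

Fix an optimal walk for each arm $v$. If it is nonempty, let $v$ select its first edge $vv'$. Then $\Psi(v)=1/\bar w_{vv'}+\Psi(v')$. Restrict $\bar w$ to $F\cup X$ and the selected edges. Following selected edges to a terminal and then using Step 2 shows that every arm $v$ has resistance at most $\Psi(v)$.

Arms of $S$ that are not exits select only edges of $F$. The support therefore has size at most
$$|X|+|F|+(K-|S|)+\#\text{exits}=K+O(K\log q/q).$$
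Multiplying the design by $701$ gives resistances at most $R_w$.

**Choice of $q$.** Let $s=2K/(k+1)$, and let $q$ be the least power of $5$ above $Cs^2$, for a large absolute constant $C$. If $k=0$ or $q^{40}>K$, then $\log K=O(\log s)$ and Theorem 6 already proves the theorem. Otherwise the construction above applies. Its support has at most $K-1+O(K/\sqrt q)\le K-1+k$ edges, and its cost is $O(\log s)|w|$. ∎

## 6 A Matching Lower Bound

In a two-dimensional grid, uniform weights serve every scale at once, while a tree must pay for each scale separately. The estimate for trees below is a discrete form of the known divergence of planar branched transport at the exponent $1/2$ (see [2]).

**Theorem 12.** *For all $K$ and $k$ there is a planar instance with $H_k=\Omega\big(\log\frac{2K}{k+1}\big)H$.*

*Proof.* Let $n=\lfloor\sqrt{K/(2k+1)}\rfloor$ and $N=n^2$. Since $H_k\ge H$, we may assume $n\ge12$. Take $2k+1$ copies of the $n\times n$ grid sharing a corner $x^*$, and attach the remaining arms to $x^*$ as leaves. Let all gaps be $1$.

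With unit weights, all effective resistances in the grid are $O(\log n)$ [3]. Hence $H=O(K\log n)$.

A feasible design connects all arms. If it is $k$-sparse, its support is a spanning tree in at least $k+1$ of the grids. It suffices to show that its restriction $w$ to such a grid costs $\Omega(N\log^2n)$.

Let $s_e$ be the number of arms whose tree path to $x^*$ uses $e$. Feasibility gives $\sum_es_e/w_e=\sum_xR_w(x)\le N$. By Cauchy–Schwarz,
$$N|w|\ge\Big(\sum_e\sqrt{s_e}\Big)^2. \tag{1}$$

Let $r\le n/6$ be a power of two. The edges with $s_e\ge r^2$, together with $x^*$, form a subtree $T_r$. Let $m$ be its number of edges. Moving a square of side $2r+1$ along $T_r$ shows that at most $(2r+1)^2+(2r+1)m\le N/4+3rm$ arms are within distance $r$ of it. So either $m\ge N/(12r)$, or at least $N/2$ arms have more than $r$ edges of their tree path outside $T_r$. In both cases
$$\sum_e\min\{s_e,r^2\}\ge Nr/12 .$$
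Divide by $r$ and sum over $r$. Since $\sum_r\min\{s,r^2\}/r\le4\sqrt s$, we get $\sum_e\sqrt{s_e}=\Omega(N\log n)$. Inequality (1) completes the proof. ∎

The logarithmic bound relies on the fact that verification compares every arm with a single candidate. To see this, let $k\ge1$ and take $2k+1$ cycles of length $n$ that share one vertex, with unit weights. A connected $k$-sparse design omits an edge from at least $k+1$ cycles. Keeping the resistance across an omitted edge at most $1$ costs at least $(n-1)^2$. Any method that preserves all pairwise resistances, including spectral sparsification, therefore loses $\Omega(K/k)$.

## 7 Conclusions

We determined the worst-case trade-off between the number of distinct comparisons and the number of queries needed to verify the best arm in a graphical bandit. The tree construction is simple and efficient. For general $k$ we proved only existence, with large constants, and a practical construction would be of interest.

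Our results concern the verification stage. Accurate advice can be collected on any fixed spanning tree, at the price of up to $K-1$ further edges. We leave open whether exploration and verification can share one adaptively grown tree at a polylogarithmic loss.

# Supplementary Material

## A Designs and Verifiers

*Proof of Theorem 2.* In Algorithm 1, the estimate of $\mu(\hat x)-\mu(x)$ has variance proxy at most $\hat\Delta_x^2/(32\ln(K/\delta))$. It deviates by $\hat\Delta_x/4$ or more in a given direction w.p. at most $\delta/K$.

If some $x$ is better than $\hat x$, success requires such a deviation for that $x$. If the advice is accurate, then $\Delta_x\ge\hat\Delta_x/2$, so failure requires such a deviation for some $x$. This proves both guarantees. Accurate advice also gives $\hat\Delta_x\ge\Delta_x/2$, so $|w|\le4H_k$. Rounding adds at most $2K$ queries.

For the lower bound, fix $0<\eta<1/3$ and let $L=\ln(1/\delta)$. Consider a $k$-sparse integer design $n$ with $|n|\le2(1-3\eta)H_kL$. Let $A_n$ be the event that the verifier outputs 'success' after querying each edge $e$ exactly $n_e$ times. If all outcomes are drawn in advance, $A_n$ depends only on the verifier's coins and the first $n_e$ outcomes of each edge.

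By the definition of $H_k$ and scaling, some $x\neq x^*$ has $\Delta_x^2/R_n(x)\le|n|/H_k$. Let $f$ attain the minimum in the definition of $R_n(x)$, and set $\mu'=\mu+(1+\eta)\Delta_xf$. Under $\mu'$ the arm $x$ is better than $x^*$. With the same advice, we therefore have $\Pr_{\mu'}[A_n]\le\delta$.

Under $\mu$, the log-likelihood ratio of $\mu$ to $\mu'$ on the relevant outcomes has law $\mathcal N(v/2,v)$, where
$$v=(1+\eta)^2\Delta_x^2/R_n(x)\le2(1-\eta)L .$$
Splitting according to whether this ratio exceeds $(1-\eta/2)L$ gives
$$\Pr\nolimits_\mu[A_n]\le\delta^{\eta/2}+\delta^{\eta^2/16}.$$

The number of such designs $n$ is polynomial in $L$. Hence the probability of outputting 'success' within $2(1-3\eta)H_kL$ queries tends to $0$. The overall probability of 'success' tends to $1$, and $\eta$ is arbitrary, so the bound follows. The argument without the sparsity constraint is identical. ∎

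## B The Shortest Path Tree

*Proof of Theorem 5.* Write $d_x=d(x,x^*)$. The Nash-Williams inequality gives $R_w(x)\ge1/\nu(\{x\})$ and $R_w(x)\ge d_x^2/|w|$. Hence
$$\sum_{x\ne x^*}\Delta_x^{-2}\le2H,\qquad d_x^2/\Delta_x^2\le H .$$
The edges whose value $h_e$ is attained by an arm with $d_x\le K^{1/3}$ contribute at most $\sum_{0<d_x\le K^{1/3}}d_x^2/\Delta_x^2\le2K^{2/3}H$. Every other edge has $h_e\le H/K^{1/3}$. This proves the upper bound.

For the lower bound, join $x^*$ to each of $n^2$ *rivals* by its own path of $n$ edges. Add a hub adjacent to all rivals, so that $K=n^3+2$. The rivals have gap $1/n$, and all other suboptimal arms have gap $1$.

Every shortest path tree contains all $n^2$ paths. Each must have resistance at most $n^{-2}$ and so costs at least $n^4$, for a total of $n^6$.

On the other hand, put weight $2n^3$ on each edge of one path and $4n^2$ on each hub edge, and add $n+1$ to every edge. This design is feasible and costs $O(n^4)$. The ratio is $\Omega(n^2)=\Omega(K^{2/3})$. ∎

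## C The Backbone

### C.1 Links

The proof localizes the extension argument of Johnson and Lindenstrauss [12], which takes a Gaussian projection and extends it as a scalar Lipschitz function. Density of the terminals limits each union bound to $M$ events.

*Proof of Lemma 10.* **Terminals.** Sample each edge independently with probability $(\ln M)/M$, and add the ends of the sampled edges to the given set. Then add every arm that still violates the density condition. Adding terminals only decreases $\rho$, so the result is dense.

For an arm $z$, let $i$ be the least radius such that more than $M$ edges have an end in $B(z,i)$. If there is no such radius, or if one of those edges is sampled, then $z$ is not a violator. So $z$ is a violator w.p. at most $1/M$. Since $|E|=O(K)$, the expected size of $U$ is $O(K\log M/M)$. Fix an outcome of at most this size.

**An extension bound.** Consider the finite family of all links, and let $L_i$ be the matrix of the form $(g(u_i)-g(v_i))^2$. The function $Q$ is also a quadratic form, a Schur complement of the Laplacian, and we identify it with its matrix. We claim that for some $\beta=O(\log M)|w|$,
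$$\Sigma\succeq0\ \text{ and }\ \langle\Sigma,L_i\rangle\le\ell_i^2\ \text{ for all }i\quad\Longrightarrow\quad\langle\Sigma,Q\rangle\le\beta. \tag{2}$$

Draw $g\sim\mathcal N(0,\Sigma)$, so that $\langle\Sigma,Q\rangle=\mathbb E\,Q(g)$. For each arm $z$, let $u(z)$ be a nearest terminal and put $\bar g(z)=g(u(z))$.

Suppose $z\notin U$ and $d(z,z')=\rho(z)$. Then $\rho(z')\le2\rho(z)$, so $u(z)\to z\to z'\to u(z')$ is a link of length at most $4\rho(z)$. Hence $\bar g(z)-\bar g(z')$ has standard deviation at most $4\rho(z)$. Similarly, for an edge $zz'$ with $z\in U$, the standard deviation is at most $2$.

Let $\theta=\sqrt{6\ln M}$. Define $\pi=0$ on $U$, and for $z\notin U$ define
$$\pi(z)=\max_{z':\,d(z,z')=\rho(z)}\big(|\bar g(z)-\bar g(z')|-4\theta\rho(z)\big)_+ .$$
By density, $\rho(z)\le M$ and the maximum has at most $M$ terms. A standard normal $\xi$ satisfies $\mathbb E(|\xi|-\theta)_+^2\le e^{-\theta^2/2}=M^{-3}$. It follows that $\mathbb E\,\pi(z)^2\le16$.

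Give each edge $zz'$ the random length
$$\lambda(zz')=4\theta+\pi(z)+\pi(z')+|\bar g(z)-\bar g(z')|\cdot\mathbf 1[z\in U\text{ or }z'\in U].$$
Then $\mathbb E\,\lambda(e)^2=O(\log M)$ for every edge $e$.

Every path between terminals $u,v$ has $\lambda$-length at least $|g(u)-g(v)|$. To see this, cut the path into pieces, starting from $u$.

- A piece that starts at a terminal consists of one edge.
- A piece that starts at $z\notin U$ runs to the first later vertex at distance $\rho(z)$ from $z$. Such a vertex exists because $d(z,v)\ge\rho(z)$. This piece has $\lambda$-length at least $4\theta\rho(z)+\pi(z)$.

In both cases the $\lambda$-length of the piece is at least the absolute change in $\bar g$ between its ends. Summing over the pieces gives the assertion.

Consequently, $f(z)=\min_{u\in U}\big(g(u)+\mathrm{dist}_\lambda(u,z)\big)$ agrees with $g$ on $U$ and changes by at most $\lambda(e)$ along each edge $e$. Thus $\mathbb E\,Q(g)\le\sum_ew_e\,\mathbb E\lambda(e)^2$, which proves (2).

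**Duality.** The set
$$\mathcal C=\Big\{\sum_ia_iL_i-Y:\ a\ge0,\ \sum_ia_i\ell_i^2\le\beta,\ Y\succeq0\Big\}$$
is convex. It is closed, being the sum of a compact set and a closed cone. If $Q\notin\mathcal C$, a symmetric matrix $\Sigma$ strictly separates $Q$ from $\mathcal C$. Then $\Sigma\succeq0$ and
$$\langle\Sigma,Q\rangle>\beta\max_i\,\langle\Sigma,L_i\rangle/\ell_i^2 .$$
A positive multiple of $\Sigma$ then violates (2). Hence $Q\in\mathcal C$, which provides the coefficients $a_i$.

Finally, apply Lemma 9 to the matrices $a_i(L_i\oplus\ell_i^2)$, which have dimension $|U|+1$. This leaves $O(|U|)$ links, preserves the domination of $Q$, and at most doubles $\sum_ia_i\ell_i^2$. ∎

### C.2 Rerouting

A long ray lies mostly inside a ball with a small boundary. Only a few routes across such a ball are needed, and we merge those that run side by side. The counting of junctions through consistent shortest paths follows [4].

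*Proof of Lemma 11.* We may assume $p\ge1$.

**Regions.** The links consist of at most $3p$ rays. Consider one of them of length $\rho(z)>M/q$, starting at $z$. For $0\le i<\rho(z)$, the sets of edges leaving $B(z,i)$ are disjoint, and by density they contain at most $M$ edges in total. So fewer than $M/q$ of them have more than $q$ edges. Take the largest $i<\rho(z)$ for which at most $q$ edges leave $B(z,i)$. This ball spans at most $M$ edges, and it contains all but at most $M/q+1$ edges of the ray.

List these balls in any order. A *region* is a ball minus all earlier balls. A *border edge* has exactly one end in some region. Every border edge leaves one of the balls, so there are at most $3pq$ of them.

A *port* of a region is an arm in it that is $x^*$, an end of a link, or an end of a border edge. There are $O(pq)$ ports in total. Call a region *good* if it has at most $q^2$ ports. Only $O(p/q)$ regions are not good.

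Put in $X$ every edge of a link that is not inside a good region. Such an edge is a border edge, or lies inside a region that is not good, or lies outside all the balls. There are $O(pM/q)$ edges of these kinds. What remains of the links consists of walks between ports inside good regions.

**Routes inside a good region.** Let $A$ be a good region and let $d_A$ be the distance in $G[A]$. Let $\mathcal P$ be the set of pairs of distinct ports that are connected in $G[A]$, so $|\mathcal P|\le q^4$. Choose a set $F_A$ of edges of $G[A]$ minimizing
$$|F_A|+q^5\sum_{\{u,v\}\in\mathcal P}d_{F_A}(u,v). \tag{3}$$
Comparing with the full edge set of $G[A]$ gives $d_{F_A}(u,v)\le d_A(u,v)+M/q^5$ for every pair in $\mathcal P$. For each pair with $d_A(u,v)<M/q^5$, add a shortest path of $G[A]$ to $X$. This adds at most $M/q$ edges per region.

Every pair in $\mathcal P$ now has a route of length at most $2d_A(u,v)$. With $F=\bigcup_AF_A$, property (a) follows.

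**Segments.** For each pair in $\mathcal P$ choose a shortest path in $F_A$. Break ties by a generic infinitesimal perturbation of the edge lengths, so that any two chosen paths intersect in a subpath, possibly empty. By minimality, $F_A$ is the union of the chosen paths.

A *junction* is a port or a vertex of degree at least three in $F_A$. A junction that is not a port is an end of the intersection of two chosen paths. So there are at most $q^2+q^8$ junctions. They cut the chosen paths into at most $2q^{12}$ *segments*.

Distinct segments share no edge, and a chosen path that uses an edge of a segment uses the whole segment. Each segment is a shortest path of $G[A]$, since otherwise replacing it by a shorter path would decrease (3).

**Segments do not stay close for long.** Let $\sigma\ne\sigma'$ be segments. Suppose $a,b\in\sigma$ and $a',b'\in\sigma'$ satisfy $d_A(a,a')\le t$ and $d_A(b,b')\le t$. Delete the part of $\sigma$ between $a$ and $b$, and add shortest paths of $G[A]$ from $a$ to $a'$ and from $b$ to $b'$.

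The detour through $\sigma'$ has length at most $2t+d_A(a',b')\le4t+d_A(a,b)$. So (3) changes by at most
$$-d_A(a,b)+2t+q^5\cdot q^4\cdot4t .$$
By minimality, $d_A(a,b)\le6tq^9$. Hence at most $6tq^9+1$ vertices of $\sigma$ are within $d_A$-distance $t$ of $\sigma'$. Also, since $\sigma$ is a shortest path, at most $4t+1$ of its vertices are within $d_A$-distance $2t$ of any given port.

**The set $S$.** Let $S_A$ consist of the interior vertices of segments that are at $d_A$-distance more than $t$ from every other segment and more than $2t$ from every port. Let $S=\bigcup_AS_A$.

A segment has one more edge than it has interior vertices. Therefore
$$|F_A|-|S_A|\le2q^{12}+4q^{24}(6tq^9+1)+2q^{14}(4t+1)=O(q^{34})=O(M/q).$$
Summing over the at most $3p$ regions proves (b).

For (c), let $z\in S_A$ lie on the segment $\sigma$. A path from $z$ can leave $A$ only through a port. So $B(z,2t)$ is contained in $A$ and contains no port, and distances from $z$ within it agree in $G$ and $G[A]$. In particular $d(z,x^*)>2t$.

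It follows that $V(F)\cap B(z,t)$ is the vertex set of a subpath of $\sigma$. A shortest path of $G$ between the ends of this subpath has length at most $2t$, so it stays in $B(z,2t)\subseteq A$. Since $\sigma$ is a shortest path of $G[A]$, the subpath is a shortest path of $G$. ∎
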